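# Power-law type II maximum likelihood priors give a capped BIC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Type II maximum likelihood (type II ML) can select models inconsistently when prior variances are not bounded away from zero. Yet the best performer in the nonparametric regression example of Peña and Berger (2020) has no such bound: its variances follow a power law fitted separately in each nested model. We determine which models this procedure selects. If the true model has dimension $d$, it behaves like the Bayesian Information Criterion (BIC) with the dimension capped at an explicit number, asymptotic to $ed$. In Shibata's example, its posterior on models becomes uniform, its highest probability model has a random size of order $n^{2/3}$, and its risk is asymptotically $\pi/4$ times that of the best least squares model. The risk results follow from an oracle inequality for all restrictions to ordered variances. That inequality also leads to a type II ML prior that is consistent for every $d\ge1$ and adaptively attains Pinsker's constant.

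## 1 Introduction

This article concerns type II ML priors for nested regression models, in which each model receives the variances that maximize its marginal likelihood over a restricted set. Peña and Berger (2020) found that a unit-information lower bound on the prior covariance gives answers close to BIC. They stressed that consistency can fail without a restriction, as it does for the estimated $g$-prior (Liang et al., 2008). In the example of Shibata (1983), however, their best predictions came from variances proportional to $i^{-a}$, with a freely estimated scale and exponent.

We ask what penalty this second procedure places on dimension. One might expect none, since a large model can switch off its last coefficients by taking $a$ large. In fact, if the true dimension is $d$, a model of dimension $j\ge d$ pays the full BIC penalty exactly when $j!\le d^j$. Beyond that point the penalty stops growing.

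Power-law priors were used in Shibata's example by Barbieri and Berger (2004), with a fixed exponent and a scale shared by all models. Szabó et al. (2013), Knapik et al. (2016) and Rousseau and Szabó (2017) give convergence rates when a scale, exponent or truncation point is estimated. Stein (1993) and Serra and Krivobokova (2017) estimate the scale and order of a spline jointly. These theoretical results concern estimation and do not give the Bayes factors studied here.

Ordered variances go back to Deaton (1980). Their risk is studied by Ma et al. (2015) and Datta et al. (2025). Beran and Dümbgen (1998) and Cavalier and Tsybakov (2001) construct other estimators that mimic the best monotone shrinkage. Our oracle inequality covers arbitrary subfamilies of ordered variances, and it accounts for the subsequent selection or averaging of models.

Several selection rules combine the consistency of BIC with the efficiency or rates of AIC (Ing, 2007; Liu and Yang, 2011; van Erven et al., 2012; Ding et al., 2018). Efficiency there means matching the best least squares model. Here a single marginal likelihood gives consistency and, for power-law signals, improves on that benchmark by a constant factor.

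Section 2 treats the power-law prior. Section 3 shows how it can fail and weakens the restriction accordingly. Proofs are in the supplementary material, which follows the conclusions.

## 2 Power-law type II ML priors in nested models

### 2.1 Definition of the prior

Let $Y\in\mathbb R^n$ be normal with known covariance $\sigma^2I_n$. Let $X$ have $k<n$ centered columns, with $X'X=(n/2)I_k$ as in Shibata's example. Any nested design of full rank can be orthogonalized to this form, and $k$ may depend on $n$. For $1\le j\le k$, model $\mathcal M_j$ contains the first $j$ columns and an intercept with a flat prior. All Bayes factors depend only on
$$z=(2/n)^{1/2}X'Y/\sigma=\mu+\varepsilon,\qquad \varepsilon\sim N_k(0,I_k).$$

Give the $\mu_i$ independent $N(0,s_i)$ priors, and write $w_i=s_i/(1+s_i)$ and $u_i=1-w_i$. The posterior mean is $wz=(w_iz_i)_i$. The Bayes factor against $\mu=0$ is $e^{-L(s)/2}$, where
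$$L(s)=\sum_{i=1}^k\{\log(1+s_i)-w_iz_i^2\}.$$

We call $s$ *ordered* if $s_1\ge\dots\ge s_k\ge0$. Let $\mathcal O_j$ be the ordered sequences that vanish after position $j$. A *restriction* is a family of nonempty closed sets $\mathcal C_j\subset\mathcal O_j$. The power-law restriction is
$$\mathcal P_j=\{s:\ s_i=b\,i^{-a}1(i\le j),\ b\ge0,\ 0\le a\le\infty\},$$
where $a=\infty$ gives $(b,0,\dots,0)$.

Let $\hat s^j$ be a measurable minimizer of $L$ on $\mathcal C_j$, with value $L_j$ and posterior mean $\hat\mu^j$. We use the uniform prior on models, so the posterior probabilities are $p_j\propto e^{-L_j/2}$. The highest probability model (HPM) maximizes $p_j$. The median probability model (MPM) is the first $j$ with $p_1+\dots+p_j\ge1/2$. Each is used with its own posterior mean, while Bayesian model averaging (BMA) uses $\sum_jp_j\hat\mu^j$.

### 2.2 Model uncertainty and selection

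First suppose that a finite model is true:

**(F)** $\mu_i=\sqrt n\,\theta_i$ for a fixed $\theta$ with $\theta_d\ne0$ and $\theta_i=0$ for $i>d$, where $1\le d<k$.

Let $q$ be the smallest positive integer with $q!>d^q$, and define
$$D=\frac{\log(q^q/q!)}{\log(q/d)}.$$

**Proposition 1.** *Assume (F) and use the power-law restriction. Then*
$$\max_{d\le j\le k}\big|L_j-L_d-\{\min(j,D)-d\}\log n\big|=O_P(1).$$
*There is $c>0$ such that $\min_{j<d}L_j\ge L_d+cn$ with probability tending to one. In particular:*

1. *If $d=1$, then $p_1\le1/k$ for all data.*
2. *If $d=2$, the HPM is consistent, but $p_2\to_P1$ if and only if $k=o(n^{\kappa})$, where $\kappa=(3-\log_23)/2=0.7075\ldots$*
3. *If $d\ge3$, then $p_d\to_P1$ for every sequence $k<n$.*

Table 1 gives some values of the cap. By Stirling's formula, $D/d\to e$.

*Table 1: The cap on the penalized dimension.*

| $d$ | 1 | 2 | 3 | 4 | 5 | 10 |
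|---|---|---|---|---|---|---|
| $q$ | 2 | 4 | 7 | 9 | 12 | 25 |
| $D$ | 1 | 3.42 | 6.01 | 8.60 | 11.23 | 24.52 |

The mechanism is simple. The data force $s_d$ to be of order $n$. A steep power law can make later variances small only by making $s_1,\dots,s_{d-1}$ far too large, and the marginal likelihood charges for that. Steepening pays only when the geometric mean of $1,\dots,j$ exceeds $d$.

Next suppose that the coefficients themselves follow a power law:

**(P)** $\mu_i^2=(m/i)^\alpha(1+r_i)$, where $\alpha>1$ is fixed, $m\asymp n^{1/\alpha}$, and $|r_i|\le C(1/i+i/n)$.

The best least squares model then has about $m$ terms. The HPM is much larger, and its size stays random in the limit.

**Proposition 2.** *Assume (P) and use the power-law restriction. Put $J=m^{2\alpha/(2\alpha-1)}$ and suppose $k/J\to\infty$, which is possible when $\alpha>3/2$. Then $\sum_j|p_j-1/k|\to_P0$, so the MPM has size $k\{1/2+o_P(1)\}$. The size $\hat\jmath$ of the HPM satisfies*
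$$\hat\jmath/J\ \to_d\ \{8(2\alpha-1)UZ^2\}^{-1/(2\alpha-1)},$$
*where $U$ is uniform on $(0,1)$ and $Z$ is an independent standard normal variable.*

**Example 1** (Shibata's example). The function $-\log(1-x)$ has Chebyshev coefficients $2/i$. At the $n$ Chebyshev nodes, the polynomials of degrees $2nl\pm i$ equal $(-1)^l$ times that of degree $i$. The $i$th least squares coefficient therefore has mean
$$\frac2i+2\sum_{l\ge1}(-1)^l\Big(\frac1{2nl-i}+\frac1{2nl+i}\Big),$$
which is within $3/n$ of $2/i$. Thus (P) holds with $\alpha=2$ and $m=\sqrt{2n}/\sigma$. If $k/n^{2/3}\to\infty$, then
$$\hat\jmath/n^{2/3}\to_d(6\sigma^4UZ^2)^{-1/3}.$$
This agrees qualitatively with the two simulations of Peña and Berger in which $k>J$. For $k=29$ and $79$, their average MPM sizes are 16 and 44, while their average HPM sizes are 10 and 23.

### 2.3 Estimation and prediction

We use the loss $\|\hat\mu-\mu\|^2$, which is proportional to the coefficient loss computed by Barbieri and Berger (2004). Define
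$$R(s)=\sum_i(u_i^2\mu_i^2+w_i^2),\qquad K(s)=\sum_i\{\log(1+s_i)-w_i+u_i\mu_i^2\}.$$
Here $R(s)$ is the risk of $wz$. The quantity $K(s)$ is twice the Kullback–Leibler divergence from the true law of $z$ to its marginal law under the prior. Put
$$R^*=\min_{\mathcal O_k}R,\qquad \Delta=\max_j\Big(\min_{\mathcal C_j}K-\min_{\mathcal O_j}K\Big),\qquad \ell=\log(2+k+\|\mu\|^2).$$
So $R^*$ is the risk of the best monotone shrinkage, and $\Delta$ measures the cost of the restriction.

**Proposition 3.** *There is a universal constant $C$ such that, for every restriction and every $\mu$, the HPM, MPM and BMA estimators satisfy*
$$\sqrt{R^*}-C\sqrt\ell\ \le\ \big(\mathbb E\|\hat\mu-\mu\|^2\big)^{1/2}\ \le\ \sqrt{R^*+4\Delta}+C\sqrt\ell .$$

When $\mathcal C_j=\mathcal O_j$, the excess risk is $O(\sqrt{R^*\ell}+\ell)$. The bound of Ma et al. (2015) for ordered variances has order $\sqrt k$, which in Example 1 can be as large as $R^*$ itself.

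The benchmark for classical selection is
$$R_{\rm LS}=\min_{0\le j\le k}\Big(j+\sum_{i>j}\mu_i^2\Big)\ \ge R^*.$$
If $R_{\rm LS}/\ell\to\infty$, every rule that selects a nested model and fits it by least squares has risk at least $\{1-o(1)\}R_{\rm LS}$. This version of the bound of Shibata (1981) is verified in Section S4.

**Proposition 4.** *Under the power-law restriction, each of the three estimators has the following properties.*

1. *If (P) holds and $k/m\to\infty$, then*
$$\frac{\mathbb E\|\hat\mu-\mu\|^2}{R_{\rm LS}}\to\frac{\pi(\alpha-1)}{\alpha^2\sin(\pi/\alpha)}<1.$$
*In Shibata's example the limit is $\pi/4$.*
2. *For all $\gamma,Q>0$, the maximum risk over $\mathcal E_{\gamma,Q}=\{\mu:\sum_i i^{2\gamma}\mu_i^2\le Qn\}$ is $O(n^{1/(2\gamma+1)})$.*

The second bound is the Sobolev minimax rate in our scaling, with no logarithmic factor. The first shows that the HPM and MPM predict equally well to first order, even when their sizes have different orders.

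## 3 Weakening the prior information

The power-law prior is inconsistent when $d=1$. It can also predict badly when the coefficients are far from a power law.

**Example 2** (Two levels of signal). Let $\nu=\lceil n^{1/4}\rceil$ and $k\ge4\nu$. Take $\mu_i^2=\sqrt n$ for $i\le2\nu$, $\mu_i^2=(\log n)/16$ for $2\nu<i\le4\nu$, and $\mu_i=0$ otherwise. Then $R_{\rm LS}\le4\nu$, but the power-law HPM and BMA have risk at least $c\,\nu\log n$ (Section S7).

Both defects disappear if we require only that the variances decrease and never drop too abruptly. Fix $\rho\in(0,1)$ and define the *ratio restriction*
$$\mathcal R_j=\{s\in\mathcal O_j:\ s_{i+1}\ge\rho s_i\text{ for }i<j\}.$$
Unlike a unit-information bound, it does not involve a sample size. Fitting it is a convex problem: $L$ is strictly convex in $u\in(0,1]^j$, and the constraints are $u_i\le u_{i+1}\le u_i/\{\rho+(1-\rho)u_i\}$.

**Proposition 5.** *Use the ratio restriction.*

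1. *Under (F), $L_j-L_d=(j-d)\log n+O_P(1)$ for every fixed $j$ with $d\le j\le k$. Moreover, $p_d\to_P1$ for every $d\ge1$ and every sequence $k<n$.*
2. *For every $\mu$, the HPM, MPM and BMA estimators have risk at most $(\sqrt{R^*}+C_\rho\ell)^2$.*

If $\|\mu\|^2=O(n)$, the risk is therefore at most $\{1+o(1)\}R_{\rm LS}$ whenever $R_{\rm LS}/\log^2n\to\infty$. No assumption on the shape of $\mu$ is needed. The limit in Proposition 4(1) also carries over, by the lower bound in Proposition 3.

The estimators attain the exact minimax constant as well. When $k/n^{1/(2\gamma+1)}\to\infty$, the theorem of Pinsker (1980) states that the minimax risk on $\mathcal E_{\gamma,Q}$ has order $n^{1/(2\gamma+1)}$ and is asymptotically attained by a linear estimator with nonincreasing weights in $[0,1]$. Its risk is at least $R^*$ at every $\mu$. Hence all three estimators are asymptotically minimax, simultaneously for all such $\gamma$ and $Q$.

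## 4 Conclusions

A restriction on the shape of the prior variances can do the work of a lower bound on their size. For the power law, the result is BIC with a capped dimension. For the ratio restriction, it is the full BIC penalty together with sharp nonparametric risk. This is compatible with the impossibility theorem of Yang (2005), because our risk bounds grow with $n$ on finite-dimensional models.

Proposition 2 calls for care in interpreting the selected dimension. In Shibata's example the MPM mainly reflects the user's choice of $k$, and the HPM is determined by noise in coefficients that are almost entirely shrunk away.

We have assumed that $\sigma^2$ is known and, like Peña and Berger in their example, have excluded the intercept-only model. We do not claim that the remainder in Proposition 5(2) is optimal.

## Supplementary material

Constants $c,C>0$ may change from line to line. In every asymptotic statement, $\ell=O(\log n)$. We write $s|_j$ for $s$ with its entries after position $j$ set to zero.

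### S1 Two lemmas

**Lemma 1.** *There is a random variable $\Lambda\ge1$ with $\mathbb E\Lambda^2\le C\ell$ such that, simultaneously for all ordered $s$, both*
$$\big|L(s)+\|z\|^2-\|\varepsilon\|^2-K(s)\big|\quad\text{and}\quad\big|\,\|wz-\mu\|^2-R(s)\big|$$
*are at most $\Lambda\sqrt{1+R(s)}$.*

*Proof.* Let $\xi_i$ be independent centered variables with variances $\tau_i$, and put $T_i=\tau_1+\dots+\tau_i$. Form the blocks $B_0=\{i:T_i\le1\}$ and $B_r=\{i:2^{r-1}<T_i\le2^r\}$ for $r\ge1$. In a nonempty block, let $i_r$ be the first index and $G_r$ the largest absolute partial sum starting there. Doob's inequality gives $\mathbb EG_r^2\le4\cdot2^r$.

For nonincreasing $v\in[0,1]^k$, summation by parts gives $|\sum_{B_r}v_i\xi_i|\le v_{i_r}G_r$. For $r\ge1$, the step function equal to $v_i$ on $(T_{i-1},T_i]$ is at least $v_{i_r}$ on $(2^{r-2},2^{r-1}]$. Hence $\sum_r2^rv_{i_r}^2\le1+4\sum_iv_i^2\tau_i$, and Cauchy–Schwarz yields
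$$\Big|\sum_iv_i\xi_i\Big|\le\Big(\sum_r2^{-r}G_r^2\Big)^{1/2}\Big(1+4\sum_iv_i^2\tau_i\Big)^{1/2}.$$
The first factor has second moment at most $C\log(2+T_k)$. Reversing the indices gives a bound of the same form for nondecreasing $v$.

The two differences in the lemma equal
$$2\sum u_i\mu_i\varepsilon_i-\sum w_i(\varepsilon_i^2-1)\quad\text{and}\quad\sum w_i^2(\varepsilon_i^2-1)-2\sum(u_i-u_i^2)\mu_i\varepsilon_i .$$
Apply the bound to $\xi_i=\varepsilon_i^2-1$ with $v=w,w^2$, and to $\xi_i=\mu_i\varepsilon_i$ with $v=u,u^2$. In each case $\sum v_i^2\tau_i\le2R(s)$. ∎

Since $-\log(1-w)-w\ge w^2/2$, we have $R\le2K$. Applying Lemma 1 to two ordered sequences and solving the resulting quadratic inequality gives, for $x\ge0$,
$$L(\tilde s)\le L(s)+x\quad\Longrightarrow\quad K(\tilde s)\le K(s)+C\{x+\Lambda^2+\Lambda\sqrt{K(s)}\}.\tag{1}$$
We also use the identity
$$K(s)=K_0+\sum_i\psi\{u_i(1+\mu_i^2)\},\tag{2}$$
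where $K_0=\sum_i\log(1+\mu_i^2)$ and $\psi(x)=x-1-\log x\ge0$.

The next lemma converts excess divergence into excess risk. Its proof uses the mixture representation of scoring functions (Ehm et al., 2016), which Jordan et al. (2022) applied to isotonic regression.

**Lemma 2.** *Let $K^*=\min_{\mathcal O_k}K$. Every ordered $s$ satisfies $R(s)-R^*\le2\{K(s)-K^*\}$.*

*Proof.* For $0<t<1$, put $H_t(N)=\sum_{i\le N}(1/t-1-\mu_i^2)$ and $N_t(s)=\#\{i:u_i<t\}$. Integrating the derivatives of $K$ and $R$ in each $u_i$ gives
$$K(s)=\|\mu\|^2+\int_0^1H_t\{N_t(s)\}\,dt,\qquad R(s)=\|\mu\|^2+\int_0^12t\,H_t\{N_t(s)\}\,dt.$$
The smallest minimizer of $H_t$ on $\{0,\dots,k\}$ is zero for small $t$. It is nondecreasing in $t$, because $H_t(N)-H_t(N')$ decreases in $t$ when $N>N'$. It therefore equals $N_t(s^*)$ for almost every $t$, for some ordered $s^*$. Thus $s^*$ minimizes both integrals. Subtracting the values at $s^*$ leaves nonnegative integrands, and $2t\le2$. ∎

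### S2 Proof of Proposition 1

*A deterministic minimum.* For $j\ge d$, we claim that
$$\min_{t\ge0}\sum_{i\le j}\{1-t\log(i/d)\}_+=\min(j,D).\tag{3}$$
The sum is convex and piecewise linear in $t$. Where exactly $l$ terms are positive, its slope is $\log(d^l/l!)$. Since $(l!)^{1/l}$ increases, this slope is negative exactly when $l\ge q$.

If $j<q$, the minimum is therefore $j$, attained at $t=0$. If $j\ge q$, it is attained at $t^*=1/\log(q/d)$ and equals $t^*\sum_{i\le q}\log(q/i)=D$. Finally, $D=q-t^*\log(q!/d^q)$ and $1<q!/d^q\le q/d$, so $d\le q-1\le D<q$. This proves (3).

Write
$$\tilde L(s)=L(s)+\sum_{i\le d}z_i^2=\sum_i\log(1+s_i)+\sum_{i\le d}u_iz_i^2-\sum_{i>d}w_i\varepsilon_i^2 .$$
We show that $\tilde L(\hat s^j)=\min(j,D)\log n+O_P(1)$, uniformly in $j\ge d$.

*Upper bound.* For $i\le j$, take $s_i=n$ if $j<q$, and $s_i=(q/i)^{t^*\log n}$ otherwise. In both cases $s_i\ge n$ for $i\le d$, so $\sum_{i\le d}u_iz_i^2=O_P(1)$. In the second case $s_q=1$ and $\sum_{i>q}s_i\to0$. Thus, uniformly in $j$,
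$$\tilde L(s)\le\min(j,D)\log n+O_P(1),\qquad K(s)=O(\log n).$$

*Lower bound.* Fix $\epsilon>0$. By (1), there is a constant $C_1$ such that $\max_{j\ge d}K(\hat s^j)\le C_1\log n$ with probability at least $1-\epsilon$. For ordered $s$ we have $K(s)\ge u_d\mu_d^2$ and $K(s)\ge N\{\log(1+s_N)-1\}$, with $s_N=0$ if $N>k$. Hence there is a constant $N>d$ such that, for large $n$,
$$K(s)\le C_1\log n\quad\Longrightarrow\quad s_d\ge n^{3/4},\quad s_N\le n^{1/4}.\tag{4}$$
If $j\ge N$, the fitted exponent must then satisfy $\hat a\ge c\log n$. For a constant $N'\ge N$ and large $n$, it follows that
$$\hat s_i^j\le n^{1/4}(N/i)^{c\log n}\le i^{-2}\qquad(i\ge N').$$
This is trivially true for $j<N$ as well. Consequently, uniformly in $j$,
$$\sum_{i>d}\hat w_i^j\varepsilon_i^2\le\sum_{i<N'}\varepsilon_i^2+\sum_ii^{-2}\varepsilon_i^2=O_P(1).$$

Put $x=\log\hat s_d^j>0$ and $P=\min(j,D)$. By (3), $\sum_i\log(1+\hat s_i^j)\ge Px$. (If $\hat a=\infty$, then $d=P=1$ and this is immediate.) Minimizing over $x$ gives
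$$\tilde L(\hat s^j)\ge Px+\tfrac12z_d^2e^{-x}-O_P(1)\ge P\log\frac{z_d^2}{2P}-O_P(1)=P\log n-O_P(1).\tag{5}$$
Since $\epsilon$ is arbitrary, the expansion follows.

*Smaller models.* For $j<d$, we have $K\ge n\theta_d^2$ on $\mathcal O_j$. Comparing with $s_i=n1(i\le d)$ in (1) gives $L_j\ge L(s)+cn\ge L_d+cn$ with probability tending to one.

*Consequences.* We have shown that
$$\frac{1-p_d}{p_d}=e^{O_P(1)}\sum_{j=d+1}^kn^{-\{\min(j,D)-d\}/2}.$$
For $d=2$, we have $D=5-\log_23>3$, which gives part 2. For $d\ge3$, we have $(d+3)!\le d^{d+3}$. This reads $720\le729$ when $d=3$, and follows from the arithmetic–geometric mean inequality when $d\ge4$. So $D\ge d+3$, and the sum is $O(n^{-1/2}+kn^{-3/2})$, which gives part 3. Part 1 holds because $\mathcal P_1\subset\mathcal P_j$ for all $j$. ∎

### S3 Proof of Proposition 2

Let $s_i^0=(m/i)^\alpha$ and $\delta=\min(\alpha-1,1/3)$. Condition (P) alone implies
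$$K(s^0)-K_0=O(m^{1-\delta}),\qquad K(s^0)=O(m).\tag{6}$$
To see this, note that the terms in (2) are $\psi(1+w_i^0r_i)$. Since $w_i^0\le\min(1,m/i)$, we have $|w_i^0r_i|\le C(1/i+m/n)$. This exceeds $1/2$ for only boundedly many $i$, each contributing $O(\log n)$. The other terms are at most $(w_i^0r_i)^2$ and sum to $O(1+m^2/n)$. Also, $K_0\le m\int_0^\infty\log(1+Cx^{-\alpha})\,dx$.

*Step 1: models with $j<m$.* By (2) and (6), every $s\in\mathcal O_j$ satisfies
$$K(s)\ge K_0+\sum_{m\le i\le2m}\psi(1+\mu_i^2)\ge K(s^0)+cm .$$
By (1), with probability tending to one, all these models have $L_j\ge L(s^0)+cm\ge L_k+cm$.

*Step 2: the fitted variances for $j\ge m$.* Here $K(s^0|_j)=O(m)$. Compare $\hat s^j$ with $s^0|_j$ in (1). The terms with $i>j$ in (2) cancel, so
$$\sum_{i\le j}\psi\{\hat u_i^j(1+\mu_i^2)\}=O_P(m^{1-\delta})$$
uniformly in $j$. Each of $[m/8,m/4]$ and $[m/2,m]$ therefore contains an index at which $\hat s_i^j/s_i^0=1+O_P(m^{-\delta/2})$.

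Extend $\hat s^j$ by its power-law formula to $\bar s^j\in\mathcal P_k$. The sequence $\log(\bar s_i^j/s_i^0)$ is affine in $\log i$, so it is uniformly $O_P(m^{-\delta/2}\log n)$. With probability tending to one,
$$\max_{j\ge m}\max_{i\le k}|\bar s_i^j/s_i^0-1|\le\eta:=m^{-\delta/4}.\tag{7}$$

*Step 3: removing the estimated hyperparameters.* Put $\xi_i=z_i^2-1-\mu_i^2$ and
$$F_j(s)=L(s|_j)-L(s)=\sum_{i>j}\int_0^{s_i}\frac{\mu_i^2-x}{(1+x)^2}\,dx+\sum_{i>j}w_i\xi_i .$$
The definitions of the two minima give
$$F_j(\bar s^j)\le L_j-L_k\le F_j(\bar s^k).$$
For $j\ge m$, define
$$t_j=\tfrac12\sum_{i>j}(s_i^0)^2,\qquad A_j=\sum_{i>j}\{s_i^0-\log(1+s_i^0)\},\qquad M_j=\sum_{i>j}w_i^0\xi_i .$$
Then $t_j/2\le A_j\le t_j$. The variances $2+4\mu_i^2$ of the $\xi_i$ are bounded for $i>m$, so Doob's inequality gives $\mathbb E\max_{t_j\le t}M_j^2\le Ct$. Summing over dyadic $t$ yields
$$\max_{j\ge m}|M_j|/(1+t_j)^{3/4}=O_P(1).\tag{8}$$

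Let $s\in\mathcal P_k$ satisfy the bound in (7). The first sum in $F_j(s)$ differs from $A_j$ by at most $C\sum_{i>j}(\eta+|r_i|)(s_i^0)^2$. This is $o(1)(1+t_j)$, because $r_i\to0$ uniformly on $m<i\le\sqrt{Jk}$, while $\sum_{i>\sqrt{Jk}}(s_i^0)^2\to0$.

For the second sum, use $w_i^0/w_i=1+u_i^0(s_i^0/s_i-1)$. Both $u_i^0$ and $s_i^0/s_i$ are monotone, so $w_i/w_i^0-1$ has supremum norm and total variation $O(\eta)$. By summation by parts, the second sum is within $C\eta\max_{h\ge j}|M_h|$ of $M_j$. Together with (8), this gives, uniformly in $j\ge m$,
$$L_j-L_k=A_j+M_j+o_P(1)(1+t_j)\ \ge\ t_j/4-O_P(1).\tag{9}$$

*Step 4: the limits.* By Step 1 and (9), the ratios $p_j/p_k$ are uniformly $O_P(1)$. They tend to one in probability, uniformly over $j\ge\sqrt{Jk}$, since $t_j\to0$ there. Only $o(k)$ models are excluded, so $\sum_j|p_j-1/k|\to_P0$.

Step 1 and (9) also give $t_{\hat\jmath}=O_P(1)$. If $t_j$ is bounded, then $j\ge cJ$, and so $s_i^0\to0$ uniformly over $i>j$. On such ranges, uniformly,
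$$A_j=t_j+o(1),\qquad \operatorname{Var}(M_j/2)=t_j+o(1),\qquad 2(2\alpha-1)t_j=(J/j)^{2\alpha-1}+o(1).$$
The $\xi_i$ involved have bounded fourth moments. By the functional central limit theorem and (9), the process $-(L_j-L_k)/2$, indexed by $t_j$, converges weakly on compact intervals to $B(t)-t/2$, where $B$ is standard Brownian motion.

This limit has an almost surely unique maximizer on $[0,\infty)$, with density $t^{-1/2}\phi(\sqrt t/2)-\frac12\Phi(-\sqrt t/2)$ (see Shepp, 1979). That is the density of $4UZ^2$. The argmax theorem gives $t_{\hat\jmath}\to_d4UZ^2$, and the last relation in the display completes the proof. ∎

### S4 Proof of Proposition 3

Put $e(s)=[1+R^*+2\{K(s)-K^*\}]^{1/2}$. Lemma 2 gives $1+R(s)\le e(s)^2$. If $L(\tilde s)\le L(s)+x$ with $x\ge0$, Lemma 1 therefore gives
$$e(\tilde s)^2\le e(s)^2+2x+2\Lambda\{e(\tilde s)+e(s)\}.$$
Completing squares,
$$e(\tilde s)\le e(s)+2\Lambda+\sqrt{2x}.\tag{10}$$

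Let $s^j$ minimize $K$ on $\mathcal C_j$, and put $x_h=L_h-\min_jL_j$. Comparing $\hat s^h$ with $s^k$ in (10) gives
$$e(\hat s^h)\le\sqrt{1+R^*+2\Delta}+2\Lambda+\sqrt{2x_h}.$$
For $j\ge h$ we have $\hat s^h\in\mathcal O_j$, so $e(s^j)^2\le e(\hat s^h)^2+2\Delta$. Also, $e(\hat s^j)\le e(s^j)+2\Lambda$ by (10), and $\|\hat\mu^j-\mu\|\le e(\hat s^j)+\Lambda$ by Lemma 1. Hence
$$\|\hat\mu^j-\mu\|\le\sqrt{1+R^*+4\Delta}+5\Lambda+\sqrt{2x_h}\qquad(h\le j).$$

Note that $x_h\le2\log(1/p_h)$.

- For the HPM, take $h=j$, so that $x_h=0$.
- For the MPM, some $h\le j$ has $p_h\ge1/(2k)$.
- For BMA, take $h=j$ and average, using $\sum_jp_jx_j\le2\log k$.

Taking $L^2$ norms proves the upper bound.

Each estimator has the form $wz$ with random nonincreasing weights. Lemma 1 thus gives $\sqrt{1+R^*}\le\Lambda+(1+\|\hat\mu-\mu\|^2)^{1/2}$, which proves the lower bound. By continuity, the second bound of Lemma 1 also covers the weights $1(i\le j)$. The same argument therefore applies to least squares selection, with $R_{\rm LS}$ in place of $R^*$. ∎

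### S5 Proof of Proposition 4

If $s\in\mathcal P_k$, then $s|_j\in\mathcal P_j$. By (2), it follows that $\Delta\le K(s)-K_0$.

For part 1, (6) gives $\Delta=o(m)$, and Lemma 2 gives $R^*=R(s^0)+o(m)$. We have $R(s^0)=\sum_iw_i^0(1+u_i^0r_i)$. Riemann sums and dominated convergence give
$$\frac{R^*}m\to\int_0^\infty\frac{dx}{1+x^\alpha}=\frac{\pi/\alpha}{\sin(\pi/\alpha)},\qquad \frac{R_{\rm LS}}m\to\min_{x>0}\Big(x+\frac{x^{1-\alpha}}{\alpha-1}\Big)=\frac\alpha{\alpha-1}.$$
The second limit equals $\int_0^\infty\min(1,x^{-\alpha})\,dx$, so it exceeds the first. Proposition 3 finishes the proof.

For part 2, take $m=n^{1/(2\gamma+1)}$ and $s_i=(m/i)^{2\gamma+1}$. Then $\sum_i\log(1+s_i)=O(m)$ and $u_i\le(i/m)^{2\gamma}$. Hence $K(s)=O(m)$ uniformly on $\mathcal E_{\gamma,Q}$. Both $R^*$ and $\Delta$ are then $O(m)$, and Proposition 3 applies. ∎

### S6 Proof of Proposition 5

*Part 1.* Fix $j\ge d$. The sequence $s_i=n1(i\le j)$ lies in $\mathcal R_j$, so $\tilde L(\hat s^j)\le j\log n+O_P(1)$. By (1) and (4), $x=\log\hat s^j_d$ is positive with probability tending to one. The restriction gives $\sum_i\log(1+\hat s_i^j)\ge jx+j^2\log\rho$. So (5) holds with $P=j$, which proves the expansion. Models with $j<d$ are handled as in Section S2.

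Now fix $\epsilon>0$. By (1), there is $C_1$ such that, with probability at least $1-\epsilon$, every model with $L_j\le L_d+4\log n$ has $K(\hat s^j)\le C_1\log n$. For $j\ge N$ and large $n$, (4) then contradicts $\hat s_N^j\ge\rho^N\hat s_d^j$. On this event, $\sum_{j\ge N}p_j/p_d\le kn^{-2}$. The expansion handles the finitely many remaining models, so $p_d\to_P1$.

*Part 2.* Let $s^*$ minimize $K$ on $\mathcal O_j$. By (2), lowering any entries above $\|\mu\|^2$ to that value reduces $K$, so $s_1^*\le\|\mu\|^2$. Define $s\in\mathcal R_j$ by $s_1=s_1^*$ and $s_{i+1}=\max(\rho s_i,s_{i+1}^*)$ for $i<j$.

We have $s\ge s^*$, and $s_i=\rho s_{i-1}$ wherever $s_i>s_i^*$. At the $r$th such index, therefore, $s_i\le\rho^r\|\mu\|^2$. Since $-w_i+u_i\mu_i^2$ decreases in $s_i$,
$$K(s)-K(s^*)\le\sum_{i:\,s_i>s_i^*}\log(1+s_i)\le\sum_{r\ge1}\log(1+\rho^r\|\mu\|^2)\le C_\rho\ell^2 .$$
Thus $\Delta\le C_\rho\ell^2$, and Proposition 3 applies. ∎

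### S7 Details for Example 2

The sequence $s_i'=\sqrt n\,1(i\le2\nu)$ lies in $\mathcal P_{2\nu}$. It satisfies $K(s')-K_0\le\frac18\nu\log n$ and $K(s')=O(\nu\log n)$.

Consider any truncated power law $s$ with $s_{3\nu}\ge1$, and put $g_i=\log s_i/\log n$ for $i\le3\nu$. Concavity of the logarithm gives $|g_{i+2\nu}-g_{i+\nu}|\le|g_{i+\nu}-g_i|$ for $i\le\nu$. Therefore
$$|g_i-\tfrac12|+|g_{i+\nu}-\tfrac12|+|g_{i+2\nu}|\ge\tfrac14 .$$
Since $\psi(x)\ge|\log x|-1$, identity (2) gives $K(s)-K_0\ge\{\frac14-o(1)\}\nu\log n$.

By (1), with probability tending to one, all such $s$ have $L(s)\ge L_{2\nu}+c\,\nu\log n$. On that event, the HPM and BMA weights after position $3\nu$ are at most $2/3$ for large $n$. These weights have $R\ge\nu\log n/144$, and Lemma 1 gives the stated risk. ∎

## References

Barbieri, M. M. and J. O. Berger (2004). Optimal predictive model selection. *Ann. Statist.* 32.

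Beran, R. and L. Dümbgen (1998). Modulation of estimators and confidence sets. *Ann. Statist.* 26.

Cavalier, L. and A. B. Tsybakov (2001). Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation. *Math. Methods Statist.* 10.

Datta, J., N. Polson, and V. Sokolov (2025). Bayesian global-local regularization. arXiv:2512.13992.

Deaton, L. W. (1980). An empirical Bayes approach to polynomial regression under order restrictions. *Biometrika* 67.

Ding, J., V. Tarokh, and Y. Yang (2018). Bridging AIC and BIC: a new criterion for autoregression. *IEEE Trans. Inform. Theory* 64.

Ehm, W., T. Gneiting, A. Jordan, and F. Krüger (2016). Of quantiles and expectiles: consistent scoring functions, Choquet representations and forecast rankings. *J. R. Stat. Soc. B* 78.

Ing, C.-K. (2007). Accumulated prediction errors, information criteria and optimal forecasting for autoregressive time series. *Ann. Statist.* 35.

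Jordan, A. I., A. Mühlemann, and J. F. Ziegel (2022). Characterizing the optimal solutions to the isotonic regression problem for identifiable functionals. *Ann. Inst. Statist. Math.* 74.

Knapik, B. T., B. T. Szabó, A. W. van der Vaart, and J. H. van Zanten (2016). Bayes procedures for adaptive inference in inverse problems for the white noise model. *Probab. Theory Related Fields* 164.

Liang, F., R. Paulo, G. Molina, M. A. Clyde, and J. O. Berger (2008). Mixtures of $g$ priors for Bayesian variable selection. *J. Amer. Statist. Assoc.* 103.

Liu, W. and Y. Yang (2011). Parametric or nonparametric? A parametricness index for model selection. *Ann. Statist.* 39.

Ma, Z., D. Foster, and R. Stine (2015). Adaptive monotone shrinkage for regression. arXiv:1505.01743.

Peña, V. and J. O. Berger (2020). Restricted type II maximum likelihood priors on regression coefficients. *Bayesian Anal.* 15. arXiv:1711.08072.

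Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* 16.

Rousseau, J. and B. Szabó (2017). Asymptotic behaviour of the empirical Bayes posteriors associated to maximum marginal likelihood estimator. *Ann. Statist.* 45.

Serra, P. and T. Krivobokova (2017). Adaptive empirical Bayesian smoothing splines. *Bayesian Anal.* 12.

Shepp, L. A. (1979). The joint density of the maximum and its location for a Wiener process with drift. *J. Appl. Probab.* 16.

Shibata, R. (1981). An optimal selection of regression variables. *Biometrika* 68.

Shibata, R. (1983). Asymptotic mean efficiency of a selection of regression variables. *Ann. Inst. Statist. Math.* 35.

Stein, M. L. (1993). Spline smoothing with an estimated order parameter. *Ann. Statist.* 21.

Szabó, B. T., A. W. van der Vaart, and J. H. van Zanten (2013). Empirical Bayes scaling of Gaussian priors in the white noise model. *Electron. J. Stat.* 7.

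van Erven, T., P. Grünwald, and S. de Rooij (2012). Catching up faster by switching sooner. *J. R. Stat. Soc. B* 74.

Yang, Y. (2005). Can the strengths of AIC and BIC be shared? *Biometrika* 92.
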